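\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Singularities of the score under a general hypoelliptic forward process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pointwise size of the score when the forward process of a diffusion model is an arbitrary diffusion satisfying H\"ormander's condition, with brackets of the drift allowed. Let $\kappa$ be the degree of the brackets needed, the drift counting twice, and let $h_\kappa=1+\frac12+\dots+\frac1\kappa$. For every bounded nonnegative solution $u$ of the Kolmogorov equation, we bound the derivatives of $\log u$ by explicit powers of $\log(\sup u/u)$. This extends Hamilton's gradient estimate to all such operators. It follows that, for every data distribution and wherever the density is at least $e^{-D/t}$, the score is $O(t^{-\kappa})$, and the components that drive the backward process are $O(t^{-h_\kappa})$. For $\kappa=1$ both rates are the known $1/t$. For every even $\kappa\ge4$ we exhibit a process with additive noise that reaches $t^{-\kappa}$ and $t^{-h_{\kappa/2}}$. For these $\kappa$ the first exponent is therefore exact, and the second is correct to within $\log2$.
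\end{abstract}

\section{Introduction}

Diffusion models generate samples by reversing a process that turns data into noise \cite{DDPM,SGM}. The reversal is driven by the score $S(x,t)=-\nabla\log p(x,t)$, where $p(\cdot,t)$ is the density of the forward process. A network has to represent this function down to small times, where it is singular.

For the Ornstein--Uhlenbeck (OU) forward process the singularity is well understood. If the data lie on a submanifold, the score has size $t^{-1/2}$ on average \cite{Pid}. Lu, Wang and Bal \cite{LWB} showed that the pointwise rate is larger: off the submanifold,
\begin{equation}\label{eq:lwb}
S(x,t)=\frac{x-y_x}{t}\,(1+o(1)),
\end{equation}
where $y_x$ is the nearest point of the support, assumed unique. They used this rate to design a bounded training target and a sampling schedule. Their proof rests on the Gaussian formula for the transition kernel $K$, and they left open the estimate of $\nabla K/K$ for a general forward process.

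The hard case of this question is degenerate noise that reaches some coordinates only through the drift. Langevin models with auxiliary velocities \cite{CLD} are the simplest instance. When the drift is nonlinear there is no formula for $K$. The kernel may vanish on open sets, so Gaussian lower bounds and the usual parabolic Harnack inequality can both fail. We bound $\nabla K/K$ in this generality, and we find that the rate $1/t$ is not universal.

\textbf{Main Contributions of this work:} (1) We prove a local estimate for the logarithmic derivatives of nonnegative solutions of any H\"ormander equation with drift (Theorem \ref{thm:ham}). (2) We deduce pointwise bounds and tail bounds for the score, uniformly over all data distributions (Theorem \ref{thm:score} and Corollary \ref{cor:target}). (3) We show that the exponent for the full score is exact for even $\kappa\ge4$, and that the optimal exponent in the noise directions is $\log\kappa+O(1)$ (Theorem \ref{thm:sharp}). (4) For additive noise we bound the rate at which the density vanishes at the edge of its support, again sharply for even $\kappa\ge4$ (Theorem \ref{thm:edge}).

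\noindent\textbf{Discussion of Related Work.}
For Gaussian kernels, \eqref{eq:lwb} has been complemented by Hessian bounds \cite{MWXY} and by expansions near boundaries and corners \cite{BD}. Malliavin representations of the score appear in \cite{Mir}.

For elliptic operators, Hamilton \cite{Ham} proved $t|\nabla\log u|^2\le C\log(\sup u/u)$, and Souplet and Zhang \cite{SZ} gave a local version. Kernel estimates of the same kind are in \cite{Sheu,ST}. When the noise fields alone generate all directions, Neel and Sacchelli \cite{NS} bound logarithmic derivatives of the kernel away from abnormal minimizers. The recent preprint \cite{LYD} proves Li--Yau inequalities on Dirichlet spaces, including homogeneous H\"ormander sums of squares. Neither work treats operators that need brackets of the drift. For those, estimates of Hamilton's type are known under kinetic or Kolmogorov structure \cite{GW,BGM}.

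The closest results in full generality are the derivative bounds of Kusuoka and Stroock \cite{KS,Kus}; see \cite{AT} for local formulas. They give the right power of $t$, but compare the derivative with $\sup u$, or with a higher moment of $u$, rather than with $u$ itself. We use these bounds as our input and show that they improve themselves. Our proof borrows two known devices. One is the use of a Doob transform and its entropy in gradient estimates, as in \cite{ADT}. The other is splitting a regular component off a transition kernel, as in \cite{BR}. Our examples use the narrow valleys of the potential $x_1^2x_2^2$, familiar from \cite{Sim}.

\section{Background}\label{sec:background}

\subsection{General forward processes}
We consider the Stratonovich equation on $\R^d$
\begin{equation}\label{eq:forward}
dX_t=V_0(X_t)\,dt+\sum_{i=1}^mV_i(X_t)\circ dW^i_t,\qquad X_0\sim p_{data},
\end{equation}
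where $p_{data}$ is any probability measure. Vector fields are identified with first order operators. The density solves
\begin{equation}\label{eq:fp}
\partial_tp=\tfrac12\sum_{i=1}^mV_i^2p+\widetilde V_0p+\widetilde\psi p,\qquad \widetilde V_0=-V_0+\sum_{i=1}^m(\dv V_i)V_i,
\end{equation}
for a smooth function $\widetilde\psi$. The backward process has the same noise fields and the drift $\widetilde V_0+\sum_i(V_i\log p)V_i$ \cite{And}. Thus sampling uses only the components $V_i\log p$ of the score, which we call its \emph{noise components}.

\subsection{Brackets and classical estimates}
The fields $V_1,\dots,V_m$ are the brackets of degree $1$. If $U$ is a bracket of degree $j$, then $[U,V_i]$ has degree $j+1$ for $i\ge1$, and $[U,V_0]$ has degree $j+2$. The field $V_0$ is not itself a bracket. Let $\M_j$ be the set of combinations, with smooth coefficients, of brackets of degree at most $j$. We assume the following throughout.

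\noindent\textbf{(H1) Smoothness Assumption.} The fields $V_0,\dots,V_m$ are smooth, and \eqref{eq:forward} does not explode.

\noindent\textbf{(H2) Bracket Assumption.} The brackets of degree at most $\kappa$ span $\R^d$ at every point.

By H\"ormander's theorem \cite{Hor}, $p$ is smooth for $t>0$. Replacing $V_0$ by $\widetilde V_0$ does not change the sets $\M_j$ (Appendix \ref{app:modules}). We can therefore treat \eqref{eq:fp} as a case of
\begin{equation}\label{eq:pde}
\partial_tu=Au,\qquad A=\tfrac12\sum_{i=1}^mV_i^2+V_0+\psi,\qquad \psi\ \text{smooth}.
\end{equation}

We speak of the \emph{uniform case} if the $V_i$ and $\psi$ belong to $C_b^\infty$ and $\sum_{\deg U\le\kappa}\langle U(x),\xi\rangle^2\ge c|\xi|^2$ for all $x,\xi$. In that case we take the coefficients in $\M_j$ from $C_b^\infty$, and $\M_\kappa$ contains all $C_b^\infty$ fields. With $X$ started at $x$, put
\[
\mathcal E_t=\exp\int_0^t\psi(X_r)\,dr,\qquad P_tf(x)=\E[\mathcal E_tf(X_t)].
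\]
We use two classical results, valid in the uniform case for $0<t\le1$. The first is due to Kusuoka \cite{Kus}: for $U\in\M_j$ and $\varphi\in C_c^\infty$,
\begin{equation}\label{eq:kus}
\sup_x\big|\E[(U\varphi)(X_t)]\big|\le Ct^{-j/2}\|\varphi\|_\infty .
\end{equation}
It is stated there for brackets, and extends to $\M_j$ by the Leibniz rule. The second is due to Kusuoka and Stroock \cite[\S3]{KS}: $P_t$ has a smooth kernel, and for all multi-indices $\alpha,\beta$ there are $C,k$ with
\begin{equation}\label{eq:ks}
|\partial_x^\alpha\partial_y^\beta K^\psi_t(x,y)|\le Ct^{-k}e^{-|x-y|^2/(Ct)} .
\end{equation}
We write $K_t=K_t^0$ for the transition density.

\subsection{Why these estimates do not bound the score}
Let $0\le f\le1$ and $u=P_tf$. Integration by parts on Wiener space and H\"older's inequality give $|Uu|\le C_\eta t^{-j/2}u^{1-\eta}$ for every $\eta\in(0,1)$. At a fixed point off the data, the density is at most of order $e^{-c/t}$. For each fixed $\eta$, the resulting bound on $U\log u$ is exponentially large in $1/t$. To obtain a rate as in \eqref{eq:lwb}, one must replace $u^{-\eta}$ by a power of $\log(1/u)$. The rate is then determined by that power.

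\section{Pointwise estimates for general forward processes}

We first state the estimate for solutions of \eqref{eq:pde}, then apply it to the score and to the choice of training target. The proofs are in Section \ref{sec:proofs}. We write $B_R$ for the open ball of radius $R$ about the origin.

\subsection{An inequality of Hamilton's type}
With $h_k=\sum_{i=1}^k1/i$, define
\begin{equation}\label{eq:gamma}
\gamma_j=j\Big(\frac12+h_\kappa-h_j\Big),\qquad 1\le j\le\kappa .
\end{equation}
In particular $\gamma_1=h_\kappa-\frac12$ and $\gamma_\kappa=\kappa/2$.

\begin{theorem}\label{thm:ham}(Logarithmic derivatives of nonnegative solutions)
Let $0<t\le1$, and let $u$ be a smooth solution of \eqref{eq:pde} on $B_{R+1}\times(0,t]$ with $0\le u\le M$. Let $x\in B_R$ satisfy $u(x,t)>0$, and put $N=1+\log(M/u(x,t))$. Then for $U\in\M_j$, $1\le j\le\kappa$, and for $\ell\ge1$,
\begin{align}
|U\log u(x,t)|&\le C\Big(\frac1t+N\Big)^{j/2}N^{\gamma_j},\label{eq:main}\\
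|\nabla^\ell\log u(x,t)|&\le C\Big(\frac Nt+N^2\Big)^{\ell\kappa/2}.\label{eq:higher}
\end{align}
The constants depend only on the coefficients of $A$, on $R$, and on $U$ or $\ell$.
\end{theorem}

\begin{remark}
For $\kappa=1$ the bound is $C(\sqrt{N/t}+N)$, the local form of Hamilton's inequality. The solutions $e^{ax+a^2t/2}$ of the heat equation show that the second term is needed.
\end{remark}

\subsection{Singularity of the score}

\begin{theorem}\label{thm:score}(Upper bound on the singularity)
For every $R$ there are $C_0,k$, independent of $p_{data}$, such that $p\le C_0t^{-k}$ on $B_{R+1}\times[t/2,t]$ for $0<t\le1$. The estimates \eqref{eq:main} and \eqref{eq:higher} hold for $u=p$ with
\begin{equation}\label{eq:N}
N=1+\log\frac{C_0t^{-k}}{p(x,t)} .
\end{equation}
In particular, for every $D>0$ and all $x\in B_R$ with $p(x,t)\ge e^{-D/t}$,
\begin{equation}\label{eq:rates}
\max_{1\le i\le m}|V_i\log p(x,t)|\le Ct^{-h_\kappa},\qquad |S(x,t)|\le Ct^{-\kappa},\qquad|\nabla S(x,t)|\le Ct^{-2\kappa}.
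\end{equation}
None of the constants depends on $p_{data}$.
\end{theorem}

Taking $p_{data}$ to be a point mass gives the estimate of $\nabla K/K$ asked for in \cite{LWB}. One might expect the noise components to keep the rate $1/t$, since the process is Brownian in those directions. The next theorem shows that they do not.

\begin{theorem}\label{thm:sharp}(Lower bound on the singularity)
Let $m\ge1$ and $\kappa=2m+2$. Consider on $\R^m\times\R$ the process
\begin{equation}\label{eq:example}
dX_t=dW_t,\qquad dY_t=F(X_t)\,dt,\qquad F(x)=\prod_{i=1}^m\sin^2x_i,
\end{equation}
with data uniform on $[-2,2]^m\times[0,1]$. It satisfies (H1) and (H2) in the uniform sense. There are $c,C,n_0>0$ such that, whenever $n_0\le n\le1/t$, a fixed ball contains points $z,z'$ with $p(z,t),p(z',t)\ge e^{-Cn}$ and
\begin{equation}\label{eq:lower}
|\partial_y\log p(z,t)|\ge c\,(n/t)^{\kappa/2},\qquad|\partial_{x_m}\log p(z',t)|\ge c\,t^{-1/2}n^{h_{\kappa/2}-1/2}.
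\end{equation}
If also $n\ge\log(e/t)$, each inequality in \eqref{eq:lower} holds on a subset of that ball of probability at least $e^{-Cn}$ under $p(\cdot,t)$.
\end{theorem}

At $n=1/t$ the two rates are $t^{-\kappa}$ and $t^{-h_{\kappa/2}}$. So for even $\kappa\ge4$, the exponent $\gamma_\kappa$ and the rate for $S$ in \eqref{eq:rates} cannot be improved. The exponent $\gamma_1$ and the first rate in \eqref{eq:rates} can be improved by at most $h_\kappa-h_{\kappa/2}<\log2$. Since (H2) for $\kappa-1$ implies (H2) for $\kappa$, the best exponent in the noise directions is $\log\kappa+O(1)$ for all $\kappa$.

\begin{remark}
The same rates occur for data concentrated at one point. Take $n=1/t$, and let $\Lambda=|U\log p|$ be one of the two quantities in \eqref{eq:lower}. Since $p$ is an average of kernels $K=K_t(z_0,\cdot)$, some $z_0$ gives $|UK|\ge\frac\Lambda2(K+p)$ at the same point. Theorem \ref{thm:score} implies $|UK|\le Ct^{-C}\sqrt K$. Hence $K\ge e^{-C/t}$ and $|U\log K|\ge\Lambda/2$ there.
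\end{remark}

\begin{remark}
Sharpness refers to the worst case over processes and points; the points in Theorem \ref{thm:sharp} move with $t$. We do not determine the exact exponent in the noise directions, nor the exact exponent of the full score for $\kappa=2$ and odd $\kappa\ge3$. Our constants depend on the dimension.
\end{remark}

With additive noise, the term $N^2$ can be dropped from \eqref{eq:higher}. This controls the density near its zero set.

\begin{theorem}\label{thm:edge}(Additive noise)
In the uniform case, suppose $V_1,\dots,V_m$ are constant. Then $|S(x,t)|\le C(N/t)^{\kappa/2}$ for $0<t\le1$ and all $x$ with $p(x,t)>0$, where $N$ is given by \eqref{eq:N}. If $\kappa>2$ and $x$ is at distance $\delta\in(0,\infty)$ from $\{p(\cdot,t)=0\}$, then
\begin{equation}\label{eq:edge}
p(x,t)\le Ct^{-k}\exp\Big(-c\big(t^{\kappa/2}/\delta\big)^{2/(\kappa-2)}\Big).
\end{equation}
For even $\kappa\ge4$ the exponent $2/(\kappa-2)$ cannot be increased.
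\end{theorem}

\subsection{Bounded training targets}
The model of \cite{LWB} factors $1/t$ out of the score, so that the network fits a bounded function. By \eqref{eq:rates}, the target $t^{h_\kappa}V_i\log p$ is bounded on $B_R\cap\{p\ge e^{-D/t}\}$ for every forward process and all data. By Theorem \ref{thm:sharp}, no power of $t$ independent of $\kappa$ does this. If boundedness is required only with high probability, the factor $\sqrt t$ suffices up to a power of a logarithm.

\begin{corollary}\label{cor:target}(Tails of the score)
Let $U\in\M_j$ and $\log(e/t)\le n\le1/t$, where $0<t\le1$. For all data,
\[
\PP\Big(X_t\in B_R,\ |U\log p(X_t,t)|>Ct^{-j/2}n^{\gamma_j}\Big)\le e^{-n}.
\]
\end{corollary}

In this range, $\sqrt t\,V_i\log p$ has tails at most $\exp(-c\lambda^{1/\gamma_1})$. Theorem \ref{thm:sharp} shows that they need not be sub-Gaussian when $\kappa\ge4$, nor sub-exponential when $\kappa\ge6$.

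\subsection{Proofs}\label{sec:proofs}

The main work is Proposition \ref{prop:global}. It rests on the following lemma, which turns \eqref{eq:kus} into an integration by parts with a \emph{bounded} weight, after a small part of the kernel is discarded.

\begin{lemma}\label{lem:split}
In the uniform case, let $U\in\M_j$ and $\tau,\eps\in(0,1]$. There is a measurable $\chi:\R^d\times\R^d\to[0,1]$ such that, for $X$ started at any $x$ and all $\varphi\in C_b^1$,
\[
\E[1-\chi(x,X_\tau)]\le\eps,\qquad\big|\E[\chi(x,X_\tau)\,U\varphi(X_\tau)]\big|\le C\eps^{-1}\tau^{-j/2}\,\E|\varphi(X_\tau)| .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $X_\tau$, let $\Phi_r$ be the flow of $U$, and let $k_r$ be the smooth density of $(\Phi_r)_\#\nu$. By \eqref{eq:kus}, $\|\dv(k_0U)\|_{L^1}\le\lambda:=C\tau^{-j/2}$. The measure $\partial_rk_r\,dy$ is the image of $-\dv(k_0U)\,dy$ under $\Phi_r$, so $\|\partial_rk_r\|_{L^1}\le\lambda$.

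Put $\delta=\eps/\lambda$ and $q=\min_{0\le r\le\delta}k_{-r}$. Since $q\ge k_0-\int_0^\delta|\partial_rk_{-r}|\,dr$, we have $\int q\ge1-\eps$. Moreover $(\Phi_r)_\#(q\,dy)\le\nu$ for $0\le r\le\delta$. Hence
\[
\nu'=\frac1\delta\int_0^\delta(\Phi_r)_\#(q\,dy)\,dr
\]
satisfies $\nu'\le\nu$ and has mass at least $1-\eps$. Let $\chi(x,\cdot)=d\nu'/d\nu$, with value $0$ where $k_0=0$. Both densities are continuous in $(x,y)$, so $\chi$ is measurable. Finally,
\[
\Big|\int U\varphi\,d\nu'\Big|=\frac1\delta\Big|\int(\varphi\circ\Phi_\delta-\varphi)\,q\,dy\Big|\le\frac2\delta\int|\varphi|\,d\nu .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:global}
In the uniform case, let $f\in C_b^\infty$ with $0\le f\le1$, let $n\ge1$, and let $0<s\le1/n$. For $U\in\M_j$, $1\le j\le\kappa$, and for $\ell\ge1$,
\begin{equation}\label{eq:linear}
|UP_sf|\le Cs^{-j/2}n^{\gamma_j}(P_sf+e^{-n}),\qquad|\nabla^\ell P_sf|\le C(n/s)^{\ell\kappa/2}(P_sf+e^{-n}),
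\end{equation}
with $C$ independent of $f,n,s$. If $V_1,\dots,V_m$ are constant, the second bound holds for all $s\le1$.
\end{proposition}

\begin{proof}
Write $f=(f+e^{-n})-e^{-n}$. By linearity we may assume $e^{-n}\le f\le2$, and prove \eqref{eq:linear} without the term $e^{-n}$. Then $u(\cdot,s)=P_sf$ has bounded derivatives of all orders for $s\le1$, and $C^{-1}e^{-n}\le u\le C$.

List the brackets of degree at most $\kappa$ as $U_a$, $a\ge1$, with degrees $d_a$. Put $G_a=U_au$, and also $G_0=u$, $d_0=0$. The quantities
\[
\Theta_j=\sup\Big\{s^{j/2}\,\frac{|G_a(x,s)|}{u(x,s)}:\ 1\le d_a\le j,\ x\in\R^d,\ 0<s\le1/n\Big\}
\]
are finite. We will show that there is $\theta_0>0$, independent of $f$ and $n$, such that
\begin{equation}\label{eq:recursion}
\Theta_j\le C\Big(\frac n\theta\Big)^{j/2}+C\sum_{i=j+1}^\kappa(\theta n)^{(i-j)/2}\,\Theta_i\qquad\text{for all }0<\theta\le\theta_0 .
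\end{equation}
Fix $j$, an index $a$ with $1\le d_a\le j$, a point $x$, a time $s\le1/n$, and $\theta\in(0,\frac12]$. Put $\sigma=\theta s$ and $\rho=\sqrt{\sigma n}$, so that $\rho\le\sqrt\theta$.

\emph{Step 1: a change of measure.} Start $X$ at $x$. The process $Z_r=\mathcal E_ru(X_r,s-r)/u(x,s)$ is a positive martingale with $Z_0=1$ and $Z_r\le Ce^n$. Let $\Q=Z_\sigma\PP$. For $\Xi\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E^\Q\,\Xi\le(Ce^n)^{1/(2n)}\|\Xi\|_{L^{2n}(\PP)}\le C\|\Xi\|_{L^{2n}(\PP)} .
\end{equation}
For $r\le\sigma$ put $g_b(r)=(G_b/u)(X_r,s-r)$. Then $g_0=1$. Since $s-r\ge s/2$,
\begin{equation}\label{eq:gb}
|g_b(r)|\le Cs^{-i/2}\Theta_i\qquad\text{if }1\le d_b\le i .
\end{equation}

\emph{Step 2: transport of the derivative.} For any differential operator $U$ we have $\frac12[U,V_i^2]=V_i[U,V_i]+\frac12[[U,V_i],V_i]$. Therefore
\begin{equation}\label{eq:comm}
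[U,A]=\sum_{i=1}^mV_i[U,V_i]+\frac12\sum_{i=1}^m[[U,V_i],V_i]+[U,V_0]+[U,\psi].
\end{equation}
Take $U=U_a$ and expand the brackets in the fields $U_b$. The column vector $G=(G_b)_{b\ge0}$ then solves
\begin{equation}\label{eq:system}
\partial_sG=AG+\sum_{i=1}^mB^i\,V_iG+B^0G,
\end{equation}
with matrices $B^i$ of class $C_b^\infty$. For $i\ge1$, the entry $B^i_{bb'}$ vanishes unless $d_{b'}\le d_b+1$. The entry $B^0_{bb'}$ vanishes unless $d_{b'}\le d_b+2$. Let the row vector $\Gamma$ solve the It\^o equation
\begin{equation}\label{eq:Gamma}
d\Gamma_r=\Gamma_r\Big(\sum_{i=1}^mB^i(X_r)\,dW^i_r+B^0(X_r)\,dr\Big),\qquad\Gamma_0=e_a .
\end{equation}
By \eqref{eq:system} and It\^o's formula, $\mathcal E_r\Gamma_rG(X_r,s-r)$ is a local martingale. It is a martingale because $\Gamma$ has all moments and $G$ has bounded derivatives. Dividing by $u(x,s)$ gives $g_a(0)=\E^\Q\sum_b\Gamma_r^b\,g_b(r)$. Appendix \ref{app:moments} shows that, for $r\le\sigma$,
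\begin{equation}\label{eq:moments}
\|\Gamma_r-e_a\|_{L^{2n}(\PP)}\le C\rho,\qquad\|\Gamma^b_r\|_{L^{2n}(\PP)}\le C\rho^{\,d_b-j}\quad\text{if }d_b>j .
\end{equation}
Combining this with \eqref{eq:holder} and \eqref{eq:gb}, and using $\rho^2/s=\theta n$, we obtain
\begin{equation}\label{eq:transport}
s^{j/2}\big|g_a(0)-\E^\Q g_a(r)\big|\le C+C\sqrt\theta\,\Theta_j+C\sum_{i>j}(\theta n)^{(i-j)/2}\Theta_i .
\end{equation}

\emph{Step 3: integration by parts on many short intervals.} Let $\eps\in(0,1)$, $J=\lceil n/\eps\rceil$, $\tau=\sigma/J$ and $r_k=k\tau$. Take $\chi$ from Lemma \ref{lem:split} for $U_a\in\M_j$, and put $\chi_k=\chi(X_{r_{k-1}},X_{r_k})$. Condition on the path up to time $r_{k-1}$, and apply the lemma to $\varphi=u(\cdot,s-r_k)$. This gives
\begin{align}
\Big|\E^\Q\Big[\chi_k\frac{\mathcal E_{r_{k-1}}}{\mathcal E_{r_k}}\,g_a(r_k)\Big]\Big|
&=\frac{\big|\E[\mathcal E_{r_{k-1}}\chi_k\,U_a\varphi(X_{r_k})]\big|}{u(x,s)}\notag\\
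&\le\frac C{\eps\tau^{j/2}}\,\frac{\E[\mathcal E_{r_{k-1}}|\varphi(X_{r_k})|]}{u(x,s)}\le\frac C{\eps\tau^{j/2}} .\label{eq:ibp}
\end{align}
Since $|\mathcal E_{r_{k-1}}/\mathcal E_{r_k}-1|\le C\tau\le C\theta$, it follows from \eqref{eq:gb} that
\begin{equation}\label{eq:onestep}
s^{j/2}|\E^\Q g_a(r_k)|\le C\eps^{-1}(J/\theta)^{j/2}+C\big(\E^\Q[1-\chi_k]+\theta\big)\Theta_j .
\end{equation}

A single term $\E^\Q[1-\chi_k]$ need not be small, but their average is. Let $T=\sum_{k=1}^J(1-\chi_k)$. Using $e^z\le1+2z$ on $[0,1]$ and conditioning successively, we find $\E e^T\le(1+2\eps)^J$. The entropy inequality then gives
\begin{equation}\label{eq:entropy}
\E^\Q T\le\log\E e^T+\E^\Q\log Z_\sigma\le2\eps J+n+C\le C\eps J .
\end{equation}
Average \eqref{eq:transport} at $r=r_k$ and \eqref{eq:onestep} over $k=1,\dots,J$. Then take the supremum over $a$, $x$ and $s$. The result is
\[
\Theta_j\le C_\eps(n/\theta)^{j/2}+C(\eps+\sqrt\theta)\,\Theta_j+C\sum_{i>j}(\theta n)^{(i-j)/2}\Theta_i,
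\]
where $C$ does not depend on $\eps,\theta,n,f$. Fix $\eps$ and $\theta_0$ with $C(\eps+\sqrt{\theta_0})\le\frac12$. As $\Theta_j<\infty$, the middle term can be absorbed. This proves \eqref{eq:recursion}.

\emph{Step 4: solving the recursion.} We show $\Theta_j\le Cn^{\gamma_j}$ by downward induction from $j=\kappa$. In \eqref{eq:recursion} choose $\theta=\theta_0n^{-2(h_\kappa-h_j)}$. The first term is $Cn^{\gamma_j}$. By the induction hypothesis, the term of index $i>j$ is at most a constant times $n$ to the power
\[
(i-j)\Big(\frac12-h_\kappa+h_j\Big)+\gamma_i=\gamma_j+(i-j)-i(h_i-h_j)\le\gamma_j .
\]
The last step uses $h_i-h_j\ge(i-j)/i$. This proves the first bound in \eqref{eq:linear}.

\emph{Step 5: higher derivatives.} Now let $G=(\partial^\alpha u)_{|\alpha|\le\ell}$, and let $\Theta^{(\ell)}$ be the supremum of $s^{\ell\kappa/2}|\partial^\alpha u|/u$ over $|\alpha|\le\ell$, $x\in\R^d$ and $s\le1/n$. Commuting with a vector field does not raise the order of a differential operator. So \eqref{eq:comm} with $U=\partial^\alpha$ again gives a system \eqref{eq:system} with bounded matrices, and the first bound in \eqref{eq:moments} holds. Step 2 thus gives an error at most $C\sqrt\theta\,\Theta^{(\ell)}$.

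In Step 3 write $\partial^\alpha=\partial_i\partial^\beta$. Use $U=\partial_i\in\M_\kappa$ and $\varphi=\partial^\beta u(\cdot,s-r_k)$, and bound $|\varphi|$ in \eqref{eq:ibp} by $Cs^{-(\ell-1)\kappa/2}\Theta^{(\ell-1)}u$. We obtain
\[
\Theta^{(\ell)}\le1+C_\eps(n/\theta)^{\kappa/2}\Theta^{(\ell-1)}+C(\eps+\sqrt\theta)\,\Theta^{(\ell)},\qquad\Theta^{(0)}=1 .
\]
Taking $\eps$ and $\theta$ to be small constants gives $\Theta^{(\ell)}\le Cn^{\ell\kappa/2}$.

The restriction $s\le1/n$ was used only to estimate $\Gamma$. If $V_1,\dots,V_m$ are constant, then $B^i=0$ for $i\ge1$ in this step. In that case $|\Gamma_r-\Gamma_0|\le C\theta$ for all $s\le1$, and the argument applies with the suprema taken over $s\le1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ham}.}
Multiply the coefficients by a cutoff equal to $1$ on $B_{R+3}$. Add the noise fields $\zeta\partial_1,\dots,\zeta\partial_d$, where $\zeta$ is smooth, vanishes on $B_{R+1}$ and equals $1$ outside $B_{R+2}$. This does not change the equation on $B_{R+1}$, and it puts us in the uniform case with the same $\kappa$.

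Let $0\le\eta\le1$ be a cutoff equal to $1$ on $B(x,\frac12)$ and supported in $B(x,1)$. Then
\[
(\partial_t-A)(\eta u)=\dv(bu)+b_0u,
\]
where $b,b_0$ are smooth, bounded and supported in $\{\frac12\le|y-x|\le1\}$. For $s\le t/2$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\eta u(\cdot,t)=P_s\big(\eta u(\cdot,t-s)\big)+w,\qquad w=\int_0^sP_r\big[(\dv(bu)+b_0u)(\cdot,t-r)\big]\,dr .
\end{equation}
Move the divergence onto the kernel and use \eqref{eq:ks}. For $|\alpha|\le\ell$ and some $c_0\in(0,1]$, we get
\begin{equation}\label{eq:w}
|\partial^\alpha w(x)|\le Ce^{-c_0/s}\sup_{t-s\le r\le t}\|u(\cdot,r)\|_{L^1(B(x,1))} .
\end{equation}

Choose $n=N$ and $s=\min(t/2,c_0/N)$. Then $Me^{-c_0/s}\le Me^{-n}\le u(x,t)$. Hence $|\partial^\alpha w(x)|\le Cu(x,t)$, and $P_s(\eta u(\cdot,t-s))(x)\le Cu(x,t)$. Apply Proposition \ref{prop:global} to $f=\eta u(\cdot,t-s)/M$. At $(x,t)$ it gives
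\[
|Uu|\le Cs^{-j/2}N^{\gamma_j}u,\qquad|\nabla^lu|\le C(N/s)^{l\kappa/2}u\quad(1\le l\le\ell).
\]
Since $1/s\le C(1/t+N)$, this is \eqref{eq:main}. The chain rule gives \eqref{eq:higher}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:score} and Corollary \ref{cor:target}.}
Apply \eqref{eq:duhamel} and \eqref{eq:w} to equation \eqref{eq:fp}, with $R+1$ in place of $R$ and $s=t/2$. Since $p(\cdot,r)$ has mass one, \eqref{eq:ks} gives $p(x,t)\le Ct^{-k}$ on $B_{R+1}$. This is the stated upper bound. Now apply Theorem \ref{thm:ham} on the time interval $(t/2,t]$, with $M=C_0t^{-k}$.

If $p(x,t)\ge e^{-D/t}$, then $N\le C/t$. So \eqref{eq:rates} follows from $\frac12+\gamma_1=h_\kappa$ and from \eqref{eq:higher}.

For the corollary, the event that $X_t\in B_R$ and $p(X_t,t)\le e^{-n}/|B_R|$ has probability at most $e^{-n}$. At the other points of $B_R$ we have $N\le Cn\le C/t$, and \eqref{eq:main} applies.\qed

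\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
The brackets include $\pm(\partial^\alpha F)\partial_y$, of degree $|\alpha|+2$, for all $\alpha\in\{1,2\}^m$. The first two derivatives of $\sin^2$ have no common zero. By periodicity, (H2) holds uniformly with $\kappa=2m+2$.

Put $u=4^mp(\cdot,t)\le1$ and $N=1+\log(1/u)$. By the Feynman--Kac formula, for $y\le1$,
\begin{equation}\label{eq:u}
u(x,y)=\PP\Big(\int_0^tF(x+W_r)\,dr\le y,\ \ x+W_t\in[-2,2]^m\Big).
\end{equation}
We construct a point where $N\le C_1n$, and two nearby points where $N\ge2C_1n$. Below, constants depend only on $m$, and $n$ is large.

\emph{Step 1: a sequence of time scales.} Define
\[
s_0=t,\qquad s_k=s_{k-1}\,n^{-2/(m-k+2)}\quad(1\le k\le m-1),\qquad s_m=0,
\]
and put $D_k=\sqrt{s_kn}\le1$ and $w_k=\sqrt{s_k/n}$. In time $s_k$, and at a cost $e^{-Cn}$ in probability, Brownian motion can travel a distance $D_k$ inside a tube of width $w_k$. The scales are chosen so that
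\begin{equation}\label{eq:balance}
s_k\,w_k^{2(m-k)}\prod_{i=1}^kD_i^2=\eps:=t^{m+1}n^{-m}\qquad(0\le k\le m-1).
\end{equation}
Indeed, this holds for $k=0$, and the ratio of consecutive left sides is $n^2(s_k/s_{k-1})^{m-k+2}=1$.

\emph{Step 2: a point where $N\le C_1n$.} Let $x^*=(D_1,\dots,D_{m-1},0)$ and $y^*=m4^m\eps\le1$. Consider the path with $\phi_i(r)=D_i(1-r/s_i)_+$ for $i<m$, and $\phi_m=0$. It starts at $x^*$, and $\int|\dot\phi|^2\,dr=(m-1)n$. Let
\[
\mathcal T=\{\omega:\ |\omega(r)|_\infty\le w_k\ \text{ for }r\in[s_{k+1},s_k],\ 0\le k\le m-1\}.
\]
Brownian motion started in $[-w/2,w/2]^m$ stays in $[-w,w]^m$ for time $nw^2$ with probability at least $e^{-Cn}$. Since $w_{k+1}\le w_k/2$, the Markov property gives $\PP(W\in\mathcal T)\ge e^{-Cn}$. The set $\mathcal T$ is symmetric, so the Cameron--Martin formula and Jensen's inequality give
\[
\PP(x^*+W-\phi\in\mathcal T)\ge e^{-(m-1)n/2}\,\PP(W\in\mathcal T).
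\]
On this event, for $r\in[s_{k+1},s_k]$, the $i$th coordinate of $x^*+W_r$ has modulus at most $2D_i$ if $i\le k$, and at most $w_k$ if $i>k$. By \eqref{eq:balance}, each of the $m$ intervals contributes at most $4^m\eps$ to the integral of $F$. Also $|x^*+W_t|_\infty\le w_0\le2$. Hence $N(x^*,y^*)\le C_1n$.

\emph{Step 3: two points where $N\ge2C_1n$.} The first is $(x^*,0)$, where $u=0$.

For the second, put $s=s_{m-1}$, $\delta=L\sqrt s$ and $x'=x^*+\delta e_m$, with a constant $L\ge1$ to be chosen. For $n\ge L^2$ we have $\delta\le D_{m-1}\le\dots\le D_0\le1$. As long as $|W_r|_\infty\le\delta/2$, each coordinate of $x'+W_r$ lies between half its initial value and $3/2$. By \eqref{eq:balance} with $k=m-1$, during this time
\[
F(x'+W_r)\ge c\,\delta^2\prod_{i=1}^{m-1}D_i^2=\frac{cL^2\eps n}{s} .
\]
So the integral of $F$ can be at most $y^*$ only if $|W|_\infty$ reaches $\delta/2$ by the time $t_*=Cs/(L^2n)$, which is less than $t$. Therefore
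\[
u(x',y^*)\le2m\exp\Big(-\frac{\delta^2}{8t_*}\Big)=2m\,e^{-cL^4n}.
\]
Fix $L$ so large that $N(x',y^*)\ge2C_1n$ for large $n$.

\emph{Step 4: conclusion.} The function $N$ is continuous with values in $[1,\infty]$. Each of the two segments joining $(x^*,y^*)$ to the points of Step 3 contains a subsegment on which $N$ goes from $C_1n$ to $2C_1n$ without leaving that range. The mean value theorem gives points $z,z'$ with $N\le2C_1n$ and
\[
|\partial_yN(z)|\ge\frac{C_1n}{y^*}=c\Big(\frac nt\Big)^{m+1},\qquad|\partial_{x_m}N(z')|\ge\frac{C_1n}{\delta}=c\,t^{-1/2}n^{h_{m+1}-1/2}.
\]
Here we used $s=t\,n^{-2(h_{m+1}-3/2)}$. This is \eqref{eq:lower}.

By \eqref{eq:higher}, $|\nabla N|+|\nabla^2N|\le C(n/t)^\kappa$ near these points, wherever $N\le3C_1n$. So on the balls of radius $c(t/n)^\kappa$ about $z$ and $z'$, both $N$ and $\nabla N$ vary by at most $1$. Thus \eqref{eq:lower} persists there with a smaller constant. Each ball has probability at least $c(t/n)^{\kappa(m+1)}e^{-3C_1n}$, which is at least $e^{-Cn}$ when $n\ge\log(e/t)$.\qed

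\medskip
\noindent\textbf{Proof of Theorem \ref{thm:edge}.}
By \eqref{eq:ks}, $p\le M:=C_0t^{-k}$ on $\R^d\times[t/2,t]$, and $p(\cdot,t/2)\in C_b^\infty$. Apply the last assertion of Proposition \ref{prop:global} to \eqref{eq:fp}, with $f=p(\cdot,t/2)/M$, $s=t/2$ and $n=N(x)$. This gives $|S|=|\nabla N|\le C(N/t)^{\kappa/2}$.

For $\kappa>2$, extend $N^{1-\kappa/2}$ by $0$ on $\{p=0\}$. It is continuous, and its gradient on $\{p>0\}$ is at most $Ct^{-\kappa/2}$. Integrating along the segment from $x$ to the nearest zero gives $N(x)^{1-\kappa/2}\le Ct^{-\kappa/2}\delta$, which is \eqref{eq:edge}.

For optimality, take $x=0$ in \eqref{eq:u}, and restrict to the event $\sup_{r\le t}|W_r|_\infty\le(y/t)^{1/(2m)}$. For fixed $t$ and small $y>0$, this gives $u(0,y)\ge\exp(-C(t^{m+1}/y)^{1/m})$. Since $u(0,0)=0$ and $1/m=2/(\kappa-2)$, the exponent cannot be increased.\qed

\section{Examples}

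\noindent\textbf{Nondegenerate noise.} Here $\kappa=1$, and \eqref{eq:rates} reads $|S|\le C/t$ and $|\nabla S|\le C/t^2$. For the OU process, $p\ge e^{-D/t}$ on all of $B_R$, for a $D$ depending on $R$ and the data. The first rate is attained by \eqref{eq:lwb}. The second can be attained at points with more than one nearest data point \cite{MWXY}.

\noindent\textbf{Kinetic Langevin processes.} Let $dX=V\,dt$ and $dV=b(X,V)\,dt+\Sigma(X,V)\circ dW$, with smooth coefficients and $\Sigma$ invertible. Then $\kappa=3$. Locally, for $N\le1/t$ and all data,
\[
|\nabla_v\log p|\le Ct^{-1/2}N^{4/3},\qquad|\nabla_x\log p|\le C(N/t)^{3/2}.
\]
Special structure can lower the powers of $N$. For linear drift and constant $\Sigma$, the kernel is Gaussian and both powers are $\frac12$.

\noindent\textbf{Nonlinear coupling through the drift.} For the processes \eqref{eq:example}, Table \ref{tab:rates} compares the upper and lower bounds on the region $\{p\ge e^{-D/t}\}$, with $D$ large. The rate $1/t$ already fails in the plane, for $dX=dW$ and $dY=\sin^2X\,dt$.

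\begin{table}[htbp]
\centering
\caption{Exponent $\beta$ in the worst-case blow-up $t^{-\beta}$ for the process \eqref{eq:example}.}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
$\kappa$ & 4 & 6 & 8 & 20\\
\midrule
Full score, exact & 4 & 6 & 8 & 20\\
Noise components, lower bound $h_{\kappa/2}$ & 1.50 & 1.83 & 2.08 & 2.93\\
Noise components, upper bound $h_\kappa$ & 2.08 & 2.45 & 2.72 & 3.60\\
\bottomrule
\end{tabular}
\end{table}

The planar example also rules out the reverse logarithmic Sobolev inequality
\[
t\sum_i\frac{(V_iP_tf)^2}{P_tf}\le C\big(P_t(f\log f)-P_tf\log P_tf\big)
\]
for general H\"ormander diffusions. For $0\le f\le1$ it would give $|V_i\log P_tf|\le C\sqrt{N/t}$. Applied to the diffusion with drift $-F\partial_y$, this contradicts \eqref{eq:lower}.

\appendix
\section{Appendix}

\subsection{Moments of the transport vector}\label{app:moments}
We prove \eqref{eq:moments}. Let $q=2n\ge2$, and write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $2\sqrt q$ \cite{CK}. Together with Minkowski's inequality, it gives
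\begin{equation}\label{eq:bdg}
\Big\|\int_0^r\xi\,dW^i\Big\|_q^2\le4q\int_0^r\|\xi_{r'}\|_q^2\,dr' .
\end{equation}
Put $\widehat\Gamma^b=\rho^{-(d_b-j)_+}\Gamma^b$. Then $\widehat\Gamma_0=e_a$, and $\widehat\Gamma$ solves \eqref{eq:Gamma} with each entry $B^i_{bb'}$ multiplied by $\rho^{(d_b-j)_+-(d_{b'}-j)_+}$. Recall that $\rho\le1$. By the restrictions on $d_{b'}-d_b$, the new matrices are bounded by $C/\rho$ for $i\ge1$, and by $C/\rho^2$ for $i=0$. Hence, for $r\le\sigma$,
\[
\|\widehat\Gamma_r\|_q^2\le C+C\Big(\frac q{\rho^2}+\frac\sigma{\rho^4}\Big)\int_0^r\|\widehat\Gamma_{r'}\|_q^2\,dr' .
\]
Since $\sigma(q/\rho^2+\sigma/\rho^4)=2+n^{-2}$, Gronwall's lemma gives $\|\widehat\Gamma_r\|_q\le C$. This is the second bound in \eqref{eq:moments}, and it also gives $\|\Gamma_r\|_q\le C$. Inserting the latter into \eqref{eq:Gamma} and using \eqref{eq:bdg}, we get $\|\Gamma_r-e_a\|_q\le C(\sqrt{q\sigma}+\sigma)\le C\rho$. The same argument without weights proves this first bound for arbitrary bounded matrices, as needed in Step 5 of Proposition \ref{prop:global}.

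\subsection{Brackets under time reversal}\label{app:modules}
Let $\widetilde\M_j$ be defined with $\widetilde V_0$ in place of $V_0$. The Leibniz rule gives $[\M_j,V_i]\subset\M_{j+1}$ for $i\ge1$, and $[\M_j,V_0]\subset\M_{j+2}$. For $U\in\M_j$, $i\ge1$ and smooth $g$,
\[
[U,gV_i]=g[U,V_i]+(Ug)V_i\in\M_{j+1}.
\]
Hence $[\M_j,\widetilde V_0]\subset\M_{j+2}$, and induction on $j$ gives $\widetilde\M_j\subset\M_j$. Since $V_0=-\widetilde V_0+\sum_i(\dv V_i)V_i$, the reverse inclusion follows in the same way. In the uniform case all the coefficients involved belong to $C_b^\infty$.

\end{document}
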